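\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Opt}{\mathcal H}
\newcommand{\Net}{\mathcal H_{\rm net}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Decentralized non-convex finite-sum optimization\\ is as hard as approximate averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of finding an $\epsilon$-accurate stationary point of a sum of $N=nm$ non-convex functions held by $n$ nodes, without fixing the smoothness assumption or the resource that is counted. The assumption may be any finite list of second-moment bounds on differences of component gradients. The cost of consulting a set of components may be any monotone subadditive set function. Let $A(r,\eta)$ be the cost of averaging, to accuracy $\eta$, the $N$ gradient differences between two points at distance $r$; this quantity is a max--min over $N\times N$ matrices. We show that the optimal cost is that of one exact gradient plus $\sup_r \Delta A(r,\eta)/(\eta r)$, where $\Delta$ is the initial gap and $\eta$ equals $\epsilon$ up to a logarithmic factor. One multiscale recursive estimator attains this bound in all cases, and the lower bound holds for all randomized algorithms. When the assumptions do not tie different nodes together, the same formula gives, up to logarithms, the complexity of fully decentralized algorithms on \emph{every} strongly connected directed network, for every weighting of messages, gradients and time. As applications, local and global mean-squared smoothness have the same complexity up to logarithms on vertex-transitive networks but can differ polynomially on others, and losses that vary smoothly with $D$-dimensional data have optimal gradient factor $N^{1/2-1/D}$ for $D\ge3$.
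\end{abstract}

\section{Introduction}
The problem studied here is
\begin{equation}\label{P}
\min_{x\in\R^p}F(x):=\frac1N\sum_{i=1}^n\sum_{j\in I_i}f_j(x),
\end{equation}
where $I_1,\dots,I_n$ partition $[N]$ into sets of size $m$. Only node $i$ of a directed network can evaluate the components in $I_i$. The components need not be convex, and $F(0)-\inf F\le\Delta$. An algorithm is \emph{$\epsilon$-accurate} if its output satisfies $\E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

Xin, Khan and Kar \cite{XKK} combined recursive variance reduction with gradient tracking. Their method \texttt{GT-SARAH} attains the centralized gradient complexity, of order $N^{1/2}\epsilon^{-2}$, when $n=O(N^{1/2}(1-\lambda)^3)$. Here $1-\lambda$ is the spectral gap of the weight matrix.

\subsection{Challenges with existing complexity bounds}
Write $d_j:=\nabla f_j(x)-\nabla f_j(y)$. The usual smoothness assumptions bound one of
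\begin{equation}\label{three}
\max_j\|d_j\|^2,\qquad \max_i\frac1m\sum_{j\in I_i}\|d_j\|^2,\qquad \frac1N\sum_j\|d_j\|^2
\end{equation}
by $L^2\|x-y\|^2$. We call them \emph{individual}, \emph{local} and \emph{global} smoothness. The discussion in \cite{XKK} exposes three difficulties.

(i) Optimality is proved for one assumption at a time. \texttt{GT-SARAH} assumes local smoothness, and its authors point out that a lower bound proved under global smoothness need not apply. Every added assumption on variance or similarity reopens the question.

(ii) Optimality is proved for one resource at a time. The minibatch size of \texttt{GT-SARAH} trades gradients for communication, and separate lower bounds do not say which trade-offs are unavoidable.

(iii) The network enters through a single number. A lower bound for the worst graph with a given spectral gap says little about a given graph.

\subsection{Main contributions}
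We address the three difficulties together by reducing Problem~\eqref{P}, in both directions, to the static problem of approximating the average of $N$ vectors.

(i) For every list of second-moment assumptions and every access cost, one formula gives the optimal cost up to a logarithmic factor in the accuracy (Theorem~\ref{main}). It is tight up to constants when the assumptions are of Lipschitz type and one scale dominates (Corollary~\ref{lip}).

(ii) Under the assumptions \eqref{three}, among others, the formula holds for fully decentralized algorithms on every directed network (Theorem~\ref{net}). Under \eqref{three} it also gives all trade-offs between link loads, gradient loads and time (Corollary~\ref{pareto}).

(iii) We show that the choice among the assumptions \eqref{three} is immaterial for every symmetric cost, and that it can change the number of communication rounds polynomially (Corollary~\ref{locglob}).

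(iv) We obtain optimal rates below $N^{1/2}\epsilon^{-2}$ for low-dimensional data (Corollary~\ref{grad}).

\subsection{Related work}
The recursive estimator is due to \cite{SARAH,SPIDER}. After \texttt{D-GET} \cite{DGET} and \texttt{GT-SARAH}, the methods of \cite{DESTRESS,DEAREST} reached $O(N+N^{1/2}L\Delta\epsilon^{-2})$ gradients with no restriction on $n$. Lower bounds on rounds are known for worst-case undirected \cite{LuDeSa} and directed \cite{Liang} networks. Time complexities on given networks are studied in \cite{TR,Tyurin} for stochastic gradients of bounded variance. Other work treats general sampling schemes \cite{TSBR}, two-level similarity \cite{SILAGE}, heterogeneous variances \cite{Chen}, and smoothness in the data for strongly convex losses \cite{JMS}.

The closest work is that of Peng, Tang and Jia \cite{PTJ}. They prove that $\Omega(N^{1/2}L\Delta\epsilon^{-2})$ gradients are necessary under individual smoothness, which answers the question in (i) for the gradient count. We borrow their idea of hiding each direction of a chain in the average of the components. Our results differ in three respects. \emph{First}, their components are exchangeable, whereas we hide directions with an arbitrary covariance. \emph{Second}, we show by duality that whenever no covariance hides the direction, a good sampling law exists. This is what makes the bounds match in general. \emph{Third}, we treat networks, where many nodes may discover a direction independently.

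Several other ingredients are known. The gated chain with a radial map and a regularizer comes from \cite{Carmon}. Confining the noise to the front of the chain comes from \cite{Arjevani}. Nested estimators come from \cite{SNVRG}, a binary-tree form appears in \cite{Arora}, and normalized steps appear in \cite{SPIDER}. Relating randomized to average-case quadrature is classical \cite{Novak}. We also use region growing \cite{LR} and the placement of a chain on two distant node sets \cite{Scaman,LuDeSa}.

\begin{table}[ht]
\centering\small
\caption{Scope of complexity results for Problem~\eqref{P}.}
\begin{tabular}{|l|l|l|l|}\hline
Result & Assumption & Resource & Bound\\\hline
\cite{XKK} & local smoothness & gradients, rounds & upper\\
\cite{DEAREST} & mean-squared smoothness & gradients, rounds & tight, worst undirected graph\\
\cite{PTJ} & individual smoothness & gradients & tight\\
Theorem~\ref{main} & any second-moment list & any set cost & tight up to logs\\
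Theorem~\ref{net} & lists with Assumption~\ref{free} & messages, gradients, time & tight up to logs, every digraph\\\hline
\end{tabular}
\end{table}

\subsection{Paper outline and notation}
Section~\ref{sec:alg} develops the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:an} derives them from lemmas proved in the appendices.

Let $\mu:=\one/N\in\R^N$. For a node set $U$, the vector $\one_U\in\R^N$ indicates the components held in $U$. The Gram matrix of $d=(d_1,\dots,d_N)$ is $G(d)$, and $\langle Q,\Sigma\rangle:=\operatorname{tr}(Q\Sigma)$. The letter $C$ denotes a universal constant that may change from line to line. Throughout, $\epsilon^2\le L\Delta/16$ and
\[
\ell:=\lceil\log_2(32L\Delta/\epsilon^2)\rceil,\qquad T:=2^\ell,\qquad r_k:=2^k\epsilon/(4L).
\]

\section{Algorithm development: multiscale \texttt{SARAH}}\label{sec:alg}
A recursive estimator replaces $\nabla F(x)-\nabla F(y)=\sum_j\mu_jd_j$ by $\sum_jw_jd_j$ for a sparse random vector $w$. The squared error is
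\begin{equation}\label{err}
\Big\|\sum_j(w_j-\mu_j)d_j\Big\|^2=(w-\mu)^\top G(d)(w-\mu).
\end{equation}
Thus the assumptions matter only through the Gram matrices they allow, and the cost matters only through the supports that are affordable. Both depend on the distance between $x$ and $y$. We therefore use one sampling law $\pi_k$ for each distance $r_k$. These laws may be biased, signed and correlated across nodes.

\subsection{Detailed implementation}
Algorithm~\ref{alg} runs at one node. It needs only weighted sums of gradients, and its sampling does not depend on the gradients observed. The laws $\pi_k$ are supplied by Lemma~\ref{dual}.

\begin{algorithm}[ht]
\caption{Multiscale \texttt{SARAH}}\label{alg}
\begin{algorithmic}[1]
\Require laws $\pi_0,\dots,\pi_{\ell-1}$ on $\R^N$
\State $x^0=0$, $v^0=\nabla F(0)$
\For{$t=1,\dots,T-1$}
\State $x^t=x^{t-1}-r_0v^{t-1}/\|v^{t-1}\|$ \Comment{no move if $v^{t-1}=0$}
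\State let $2^k$ be the largest power of two dividing $t$; draw a fresh $w\sim\pi_k$
\State $v^t=v^{t-2^k}+\sum_jw_j\big(\nabla f_j(x^t)-\nabla f_j(x^{t-2^k})\big)$
\EndFor
\State output $x^{\hat t}$, with $\hat t$ uniform among the $T/2$ indices having the smallest $\|v^t\|$
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}
\subsection{Assumptions}
\begin{assumption}\label{list}
A finite list of pairs $(Q_a,\omega_a)$ is given. The $Q_a$ are positive semidefinite $N\times N$ matrices with $\sum_aQ_a\succ0$. Each $\omega_a:(0,\infty)\to[0,\infty)$ is nondecreasing, and $\omega_a(r)/r$ is nonincreasing. Define the compact convex sets
\[
\K(r):=\{\Sigma\succeq0:\ \langle Q_a,\Sigma\rangle\le\omega_a(r)^2\ \text{for all }a\}.
\]
An instance is \emph{admissible} if the $f_j$ are differentiable, $F(0)-\inf F\le\Delta$, and $G(d)\in\K(\|x-y\|)$ for all $x\ne y$.
\end{assumption}

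This covers \eqref{three}, unequal smoothness constants, and similarity between any groups of components. It also covers H\"older-continuous noise and, with constant $\omega_a$, bounded variance or dissimilarity of the differences $d_j$. A list is \emph{Lipschitz} if every $\omega_a$ is linear.

\begin{assumption}\label{L}
For all $r$, we have $\mu^\top\Sigma\mu\le L^2r^2$ on $\K(r)$. Moreover, there is $h\in\R^N$ with $\mu^\top h=1$ and $L^2r^2hh^\top\in\K(r)$ for all $r$.
\end{assumption}

This says that the list makes $F$ $L$-smooth and no better. For a Lipschitz list it only defines $L$: let $L^2=\mu^\top\Sigma\mu$ be maximal over $\K(1)$ and take $h=\Sigma\mu/L^2$, so that $L^2hh^\top\preceq\Sigma$.

\begin{assumption}\label{cost}
A \emph{call} specifies a point $x$ and a set $S\subseteq[N]$. It returns $f_j(x)$ and $\nabla f_j(x)$ for $j\in S$ and costs $c(S)$. The function $c$ is monotone and subadditive, and $c(\emptyset)=0$. We write $c_N:=c([N])$.
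\end{assumption}

Algorithms may be randomized and adaptive, and may query arbitrary points. We require only that their expected number of steps be bounded uniformly over admissible instances of all dimensions. Let $\Opt(\epsilon)$ be the infimum of the worst-case expected cost over algorithms that are $\epsilon$-accurate on all admissible instances.

\subsection{Optimization and averaging}
\begin{definition}
For $\Sigma\succeq0$, $S\subseteq[N]$ and $r,\eta>0$, let
\begin{align*}
V_\Sigma(S)&:=\min_{\supp w\subseteq S}(w-\mu)^\top\Sigma(w-\mu),\\
A(r,\eta)&:=\max_{\Sigma\in\K(r)}\ \min\{c(S):V_\Sigma(S)\le\eta^2\},\\
\Psi(\eta)&:=\sup_{\eta/L\le r\le\Delta/\eta}\frac{\Delta}{\eta r}A(r,\eta)\qquad(\sup\emptyset:=0).
\end{align*}
\end{definition}

For a Gaussian vector with covariance $\Sigma$, the number $V_\Sigma(S)$ is the variance of its average given its coordinates in $S$. Lemma~\ref{dual} identifies $A(r,\eta)$ with the cost of randomized averaging. The factor $\Delta/(\eta r)$ is the number of segments of length $r$ in a descent path of slope $\eta$.

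\begin{theorem}\label{main}
Under Assumptions~\ref{list}--\ref{cost},
\[
\max\{c_N/2,\ \Psi(C\epsilon)\}\ \le\ \Opt(\epsilon)\ \le\ c_N+\Psi\big(\epsilon/(16\ell)\big).
\]
Algorithm~\ref{alg} attains the upper bound.
\end{theorem}

For a Lipschitz list, $a(\tau):=A(\tau\eta/L,\eta)$ does not depend on $\eta$. It is the cost of averaging to relative accuracy $1/\tau$. Put
\[
\Lambda:=\sup_{\tau\ge1}\ a(\tau)/\tau .
\]

\begin{corollary}\label{lip}
For a Lipschitz list with $\Lambda>0$,
\[
\frac1C\Big(c_N+\Lambda\frac{L\Delta}{\epsilon^2}\Big)\le\Opt(\epsilon)\le c_N+C\Lambda\frac{L\Delta}{\epsilon^2}\log^2\Big(2+\frac{c_N}\Lambda\Big).
\]
If there are $\tau_*\ge1$ and $\beta>0$ with $a(\tau)\le\Lambda'\tau\min\{\tau/\tau_*,\tau_*/\tau\}^\beta$ for all $\tau\ge1$, then $\Opt(\epsilon)\le c_N+O_\beta(\Lambda'L\Delta\epsilon^{-2})$.
\end{corollary}

\begin{remark}
Algorithm~\ref{alg} uses no function values, adaptive sampling or tables of component gradients. By Theorem~\ref{main}, none of these can gain more than the logarithmic gap, under any such assumption and any such cost.
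\end{remark}

\subsection{Fully decentralized algorithms}\label{sec:net}
Fix a strongly connected directed network. Give each link and each component a nonnegative \emph{price} and a nonnegative \emph{duration}. Each node performs a sequence of events: it queries one of its components, sends, receives, or idles. One node produces the output. The local sequences and the messages define a causal order $\prec$. We call the labeled order, without the points and the answers, the \emph{pattern} of the execution.

The cost of a pattern is its \emph{work} plus its \emph{time}. Work is the total price of its queries and messages. Time is the largest total duration along a causal path. Suitable prices and durations give gradient counts, message counts, rounds, wall-clock time and their weighted sums.

The point used at a query or at the output may be any measurable function of a shared random seed, the whole pattern, and the answers that causally precede it. The pattern may depend on the instance in any way. Thus messages have unlimited size, and silence may carry information. The expected number of events must again be bounded uniformly in the dimension. Let $\Net(\epsilon)$ be the optimal worst-case expected cost.

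Let $\dist$ be the directed distance in which the length of a link is its price plus its duration. Let $R$ be the least radius for which some node $o$ has an out-ball and an in-ball that each contain more than $2n/3$ nodes. We call $o$ the \emph{root} and the intersection of the two balls the \emph{core}. The core has more than $n/3$ nodes.

A \emph{round trip} to $S$ is a pattern that starts and ends at $o$ and queries every $j\in S$ causally in between. Define $c(S)$ as the least cost of a round trip to $S$. This $c$ satisfies Assumption~\ref{cost}, and it defines $A$, $\Psi$ and $\Lambda$ for the network.

\begin{assumption}\label{free}
$L^2r^2\one_U\one_U^\top\in\K(r)$ for every node set $U$ and every $r$.
\end{assumption}

In words, any group of nodes may hold an $L$-smooth function while the others hold zero. All three assumptions \eqref{three} allow this.

\begin{theorem}\label{net}
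Under Assumptions~\ref{list}, \ref{L} and \ref{free}, on every strongly connected directed network,
\[
\frac{\Psi(C\epsilon)}{C\log^2(2n)}-c_N\ \le\ \Net(\epsilon)\ \le\ 2c_N+\Psi\big(\epsilon/(16\ell)\big).
\]
Algorithm~\ref{alg} attains the upper bound with two vectors per message, and all nodes receive its output.
\end{theorem}

Now fix the durations. The \emph{usage} of an execution is the vector listing the number of messages on each link, the number of queries to each component, and the time. Let $u^0$ be a positive vector that dominates the usage of some round trip to $[N]$ from each node.

\begin{corollary}\label{pareto}
Let the list in Theorem~\ref{net} be Lipschitz. Suppose some $\epsilon$-accurate decentralized algorithm has expected usage at most $u$ on every admissible instance. Then a random choice among versions of Algorithm~\ref{alg} has expected usage at most $C\ell^2\log^2(2n)(u+u^0)$, in all coordinates at once.
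\end{corollary}

\subsection{Some cases of practical interest}
\begin{corollary}[Networks]\label{locglob}
Let $\Lambda_{\rm ind}\le\Lambda_{\rm loc}\le\Lambda_{\rm glob}$ correspond to \eqref{three}.

(i) If $c$ is invariant under a transitive permutation group of $[N]$, the three are equal. On a vertex-transitive network with invariant link data and equal prices and durations for all components, $\Lambda_{\rm glob}\le17\Lambda_{\rm ind}$.

(ii) Let $n=k^2$ with $k\ge4$ even. Attach a two-way path of $k$ nodes to a complete graph on $n-k$ nodes, and count rounds. Then $\Lambda_{\rm loc}\le3$, while $\Lambda_{\rm glob}\ge n^{1/4}/2$.

(iii) Let $n=k^2$ with $k\ge2$ a power of two. Count messages on the torus $\mathbb Z_k^2$ whose links point only up and right. Then $\Lambda_{\rm loc}=\Theta(n^{1/2})$.
\end{corollary}

In (ii), the distinction drawn in \cite{XKK} changes the optimal number of rounds by a factor of at least $n^{1/4}$, up to logarithms and for small $\epsilon$. In (iii), an optimal method spends about $n^{1/2}$ messages per iteration, whereas one gossip round spends $2n$.

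\begin{corollary}[Gradient counts]\label{grad}
Let $c(S)=|S|$.

(i) Suppose $F$ is $L$-smooth and $\frac1N\sum_j\|d_j-\bar d\|^2\le\omega(\|x-y\|)^2$, where $\bar d=\frac1N\sum_jd_j$. Then $A(r,\eta)=O(\min\{N,1+\omega(r)^2/\eta^2\})$, and this is tight for $r\ge2\eta/L$.

(ii) Let $\theta_j\in[0,1]^D$ be known data points. Suppose each $f_j$ is $L$-smooth and each $f_j-f_{j'}$ is $L\|\theta_j-\theta_{j'}\|_\infty$-smooth. Then $\Opt(\epsilon)=O_D(N+\Gamma L\Delta\epsilon^{-2})$, where
\[
\Gamma=1\ \ (D=1),\qquad\Gamma=\log^2(2N)\ \ (D=2),\qquad\Gamma=N^{1/2-1/D}\ \ (D\ge3).
\]
For a regular grid these bounds are tight, apart from the logarithm when $D=2$.
\end{corollary}

Part (i) recovers known rates, up to logarithms and the additive $N$. The choices $\omega=Lr$, $\omega=\nu$ and $\omega=\min\{Lr,\nu\}$, with $\nu\ge\epsilon$, multiply $L\Delta\epsilon^{-2}$ by $N^{1/2}$, $\min\{N,\nu^2\epsilon^{-2}\}$ and $\min\{N^{1/2},\nu/\epsilon\}$ respectively; compare \cite{SPIDER,Arjevani}. The choice $\omega=\sqrt{Mr}$ gives $\min\{N,1+M/(L\epsilon)\}$. Hence an $\epsilon^{-3}$ rate needs only H\"older continuity of order $1/2$ in the noise.

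\section{Complexity analysis}\label{sec:an}
\subsection{Auxiliary results}
The first two lemmas give the upper bounds. They are proved in Appendix~\ref{app:up}.

\begin{lemma}\label{dual}
(i) Suppose a random $w$ satisfies $c(\supp w)\le b$ surely and $\E(w-\mu)^\top\Sigma(w-\mu)\le\eta^2$ on $\K(r)$. Then $A(r,\eta)\le b$.

(ii) There is a finitely supported random $w$ with $c(\supp w)\le A(r,\eta)$ surely and $\E(w-\mu)^\top\Sigma(w-\mu)\le4\eta^2$ on $\K(r)$.
\end{lemma}

We set $A(r,0):=c_N$. Then (ii) also holds for $\eta=0$, with $w=\mu$.

\begin{lemma}\label{up}
Let $\sum_{k<\ell}\eta_k\le\epsilon/16$, and let $\pi_k$ be the law of Lemma~\ref{dual}(ii) for $(r_k,\eta_k)$. Then Algorithm~\ref{alg} is $\epsilon$-accurate and costs at most $c_N+T\sum_{k<\ell}2^{-k}A(r_k,\eta_k)$.
\end{lemma}

For the lower bounds, we also regard a sequence of calls as a pattern. The queries in one call are incomparable, and earlier calls precede later ones.

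Fix $\Sigma$ and $\eta$, and call $S$ \emph{sufficient} if $V_\Sigma(S)\le\eta^2$. We define the \emph{level} of an event recursively. Every event has level at least $0$. An event $e$ has level at least $t$ if
\[
S_t(e):=\{j:\ \text{some query to $j$ of level at least $t-1$ strictly precedes }e\}
\]
is sufficient. Supersets of sufficient sets are sufficient. Hence these conditions are nested in $t$, and levels do not decrease along $\prec$. Levels depend only on the pattern.

\begin{lemma}\label{chain}
There is a universal $C_0$ with the following property. Let $\eta=C_0\epsilon$, $r\ge\eta/L$ and $\Sigma\in\K(r)$, and let $K\le4\Delta/(\eta r)$ be a positive integer. For every $\epsilon$-accurate algorithm, in either model, there is an admissible instance on which the output has level at least $K$ with probability at least $1/2$.
\end{lemma}

\begin{lemma}\label{init}
For every $\epsilon$-accurate algorithm there is an admissible instance on which it queries all components with probability at least $1/2$.
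\end{lemma}

Both are proved in Appendix~\ref{app:low}. On a network, the queries in $S_t(e)$ may have reached their level independently of one another, so they need not form a round trip. The next two lemmas, proved in Appendix~\ref{app:net}, deal with this. Put $W:=\lfloor\log_2n\rfloor+2$.

\begin{lemma}\label{window}
Suppose every sufficient set $S$ contains a component held in the core and has $c(S)\ge b$. Then a network pattern whose output has level at least $K$ costs at least $\lfloor(K-1)/W\rfloor\,\big(b-(W+1)R\big)$.
\end{lemma}

\begin{lemma}\label{far}
If $R>0$, there are node sets $U,U'$, each with at least $n/10$ nodes, such that $\dist(i,i')\ge R/(CW)$ for all $i\in U$ and $i'\in U'$.
\end{lemma}

\subsection{Proofs of the main theorems}
\begin{proof}[Proof of Theorem~\ref{main}]
For the upper bound, apply Lemma~\ref{up} with all $\eta_k=\eta:=\epsilon/(16\ell)$. Since $Tr_0\le16\Delta/\epsilon$, every $r_k$ with $k<\ell$ lies in $[\eta/L,\Delta/\eta]$. Therefore
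\[
T\sum_k2^{-k}A(r_k,\eta)=Tr_0\sum_k\frac{A(r_k,\eta)}{r_k}\le\frac{16\Delta}\epsilon\cdot\ell\cdot\frac{\eta\Psi(\eta)}\Delta=\Psi(\eta).
\]

For the lower bound, Lemma~\ref{init} and subadditivity give $\Opt\ge c_N/2$. Next let $\eta=C_0\epsilon$ and $r\in[\eta/L,\Delta/\eta]$. Apply Lemma~\ref{chain} with $K=\lceil2\Delta/(\eta r)\rceil$ and a $\Sigma$ attaining $A(r,\eta)$. Suppose the output has level at least $K$. For $1\le t\le K$, consider the first call, or the output, of level at least $t$. Its set $S_t$ is the union of the calls of level exactly $t-1$, so these calls cost at least $A(r,\eta)$ together. The expected cost is thus at least $KA(r,\eta)/2\ge\Delta A(r,\eta)/(\eta r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{net}]
For the upper bound, run Algorithm~\ref{alg} at the root and realize each call by a cheapest round trip. The weights are known from the shared seed. Each message carries the query point, once its sender knows it, and one partial sum. Every event that precedes the last one passes its partial sum to a single successor on a path to the last event, so each term is counted once. Costs are subadditive under concatenation, and one further round trip broadcasts the output.

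For the lower bound, let $\eta=C_0\epsilon$ and $\eta'=20\eta$. Sufficiency refers to $\eta$. We may assume $L\Delta\ge\eta'^2$. We first show
\begin{equation}\label{Rbound}
R\,L\Delta/\eta'^2\le CW\Net .
\end{equation}
Suppose $R>0$ and take $U,U'$ from Lemma~\ref{far}. Let $r=\eta'/L$ and
\[
\Sigma=\tfrac12\eta'^2(\one_U\one_U^\top+\one_{U'}\one_{U'}^\top)\in\K(r).
\]
A set that misses $U$ or $U'$ has $V_\Sigma\ge\eta'^2/200>\eta^2$, so every sufficient set meets both. Apply Lemma~\ref{chain} with $K=\lfloor80L\Delta/\eta'^2\rfloor$. Going back from an output of level at least $K$, we can choose a causal chain of $K$ queries that alternates between $U$ and $U'$. It passes from $U$ to $U'$ at least $\lfloor K/2\rfloor$ times. Work plus time is at least the total length of the links on any causal path. This proves \eqref{Rbound}.

Now let $r\in[\eta'/L,\Delta/\eta']$, let $\Sigma_0$ attain $b:=A(r,\eta')$, and let $Z$ be the core. Put
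\[
\Sigma=\tfrac12(\Sigma_0+L^2r^2\one_Z\one_Z^\top)\in\K(r).
\]
A set that misses $Z$ has $V_\Sigma\ge\eta'^2/18>\eta^2$. A sufficient set has $V_{\Sigma_0}\le2\eta^2\le\eta'^2$ and hence costs at least $b$. Take $K=\lceil\Delta/(\eta'r)\rceil\le2L\Delta/\eta'^2$ and $J=\lfloor(K-1)/W\rfloor$. Lemmas~\ref{chain} and \ref{window} give $Jb\le2\Net+J(W+1)R$. Since $WJ\le K\le W(J+1)$ and $b\le c_N$,
\[
\frac{\Delta b}{\eta'r}\le Kb\le2W\Net+K(W+1)R+Wc_N\le CW^2(\Net+c_N),
\]
where the last step uses \eqref{Rbound}. Take the supremum over $r$.
\end{proof}

\subsection{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{lip}]
The supremum in $\Psi(\eta)$ runs over $1\le\tau\le L\Delta/\eta^2$, and $a\le c_N$. Hence
\begin{equation}\label{PsiL}
\Lambda L\Delta/\eta^2-c_N\le\Psi(\eta)\le\Lambda L\Delta/\eta^2 .
\end{equation}
With Theorem~\ref{main} this gives the lower bound.

Let $k_0=\lceil\log_2(2+c_N/\Lambda)\rceil$. In Lemma~\ref{up} take $\eta_k=\epsilon/(16k_0)$ for $k<k_0$ and $\eta_k=0$ otherwise. The sum is at most
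\[
\sum_{k<k_0}2^{-k}a(4k_02^k)+2^{1-k_0}c_N\le(4k_0^2+2)\Lambda .
\]
For the last claim, put $b_k=1+|k-\lfloor\log_2\tau_*\rfloor|$ and $\eta_k=\epsilon/(48b_k^2)$. The $k$th term is $2^{-k}a(12\cdot2^kb_k^2)=O_\beta(\Lambda'b_k^{2+2\beta}2^{-\beta b_k})$, which is summable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{pareto}]
Any nonnegative weight vector $y$ on the resources defines a network cost; the weight on time scales the durations. For this cost, $\Net\le\langle y,u\rangle$ and $c_N\le\langle y,u^0\rangle$. By Theorem~\ref{net} and \eqref{PsiL}, some version of Algorithm~\ref{alg} costs at most $\gamma\langle y,u+u^0\rangle$, where $\gamma=C\ell^2\log^2(2n)$.

The expected usage of a version does not depend on the instance. The vectors that dominate the expected usage of some mixture of versions form a convex set. No hyperplane strictly separates this set from $\gamma(u+u^0)$, so that point lies in its closure. Since $u^0>0$, the set contains $2\gamma(u+u^0)$.
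\end{proof}

\begin{proof}[Proof of Corollary~\ref{locglob}]
(i) Let $\Sigma$ satisfy the global constraint. Its average $\bar\Sigma$ over the group has constant diagonal, so it satisfies the individual constraint. As $V$ is concave in $\Sigma$, the value $V_{\bar\Sigma}(S)$ is at least the average of $V_\Sigma(\sigma S)$ over group elements $\sigma$. Thus if $S$ is sufficient for $\bar\Sigma$, some $\sigma S$ is sufficient for $\Sigma$. This proves the first claim.

On a vertex-transitive network, use the automorphisms together with permutations inside the nodes. Every out-ball of radius $R$ meets every in-ball of radius $R$, so all distances are at most $2R$. Hence $c(\sigma S)\le c(S)+4R$ and $\Lambda_{\rm glob}\le\Lambda_{\rm ind}+4R$. By minimality of $R$, there is a set $U$ of at least $n/3$ nodes whose round-trip distance from $o$ is at least $R$. The matrix $L^2r^2\one_U\one_U^\top$ shows that $a_{\rm ind}(4)\ge R$. Therefore $R\le4\Lambda_{\rm ind}$.

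(ii) The root lies in the complete part, and $c(S)$ is twice the largest distance from $o$ to $S$. Under local smoothness, ignoring the path causes an error of at most $Lr/k$. So $a(\tau)\le2$ for $\tau\le k$, and always $a\le2k+2$. Under global smoothness, let $U$ be the far half of the path and $\Sigma=2kL^2r^2\one_U\one_U^\top$. A set that misses $U$ has $V_\Sigma=L^2r^2/(2k)$. Hence $a(2\sqrt k)\ge k$.

(iii) For $q$ dividing $k$, cut the torus into $q^2$ equal squares and take one uniform node from each. The average of their local differences has root-mean-square error at most $Lr/q$, and it is exact if $q=k$. Take the bottom row of each band of squares and the column of the root. For each chosen node, add the vertical segment through it between two consecutive such rows. This subgraph is strongly connected and has at most $3qk$ links, so a round trip costs at most $6qk$. Lemma~\ref{dual}(i) gives $a(\tau)\le12k\tau$.

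Conversely, take $\Sigma=L^2r^2\sum_i\one_{\{i\}}\one_{\{i\}}^\top$ and $\tau=2\sqrt n$. A sufficient set then meets at least $3n/4$ nodes, so $a(2\sqrt n)\ge n/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{grad}]
(i) Independent uniform sampling and Lemma~\ref{dual}(i) give the upper bound. For the lower bound, take $\Sigma=\omega(r)^2(I-\one\one^\top/N)+L^2r^2\one\one^\top$. With $s=\sum_jw_j$, the squared error is
\[
\omega(r)^2(\|w\|^2-s^2/N)+L^2r^2(s-1)^2 .
\]
If this is at most $\eta^2$ and $Lr\ge2\eta$, then $s\ge1/2$. So $S\ne\emptyset$, and $\|w\|^2\ge s^2/|S|$ yields $\omega(r)^2(1/|S|-1/N)\le4\eta^2$.

(ii) Cut $[0,1]^D$ into $q^D$ cubes. From a cube holding a fraction $\alpha$ of the data, draw $\lceil q^D\alpha\rceil$ independent uniform samples and give their mean the weight $\alpha$. This uses at most $2q^D$ components and has variance at most $L^2r^2q^{-D-2}$. Hence
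\[
a(\tau)=O_D\big(\min\{N,\tau^{2D/(D+2)}\}\big).
\]
Apply Corollary~\ref{lip}, with $\tau_*=1$ for $D=1$ and $\tau_*=N^{1/2+1/D}$ for $D\ge3$.

The matrix $L^2r^2\one\one^\top$ gives $\Lambda\ge1/2$. On a grid with spacing $1/k$ and $N=k^D$, take $\Sigma=L^2r^2I/(2k^2)$. Then $V_\Sigma(S)=L^2r^2(N-|S|)/(2k^2N^2)$. So $a(2k\sqrt N)\ge N/2$ and $\Lambda\ge N^{1/2-1/D}/4$.
\end{proof}

\section{Conclusions}
Up to logarithms, the complexity of Problem~\eqref{P} is determined by the cost of approximate averaging at the worst scale. For a new assumption or architecture, an optimal method and a matching lower bound both follow from estimating $A(r,\eta)$.

The results have limits. The logarithmic gaps remain open in general, and the lower bounds use a large dimension. We count messages rather than bits and do not model congestion. The sampling laws are computed offline, which can be expensive. Finally, similarity between nodes is covered by Theorem~\ref{main} but not by Theorem~\ref{net}, because a fixed root need not be optimal in that case.

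\appendix
\section{Proofs of Lemmas~\ref{dual} and \ref{up}}\label{app:up}
\begin{proof}[Proof of Lemma~\ref{dual}]
(i) For each $\Sigma$, some realization of $w$ has squared error at most $\eta^2$.

(ii) For each $\Sigma\in\K(r)$, choose $w_\Sigma$ with $c(\supp w_\Sigma)\le A(r,\eta)$ and squared error at most $\eta^2$. The open sets
\[
\{\Sigma':(w_\Sigma-\mu)^\top\Sigma'(w_\Sigma-\mu)<4\eta^2\}
\]
cover the compact set $\K(r)$. Keep a finite subcover. The squared error is linear in $\Sigma'$ and $\K(r)$ is convex, so the minimax theorem gives the required mixture of the finitely many $w_\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{up}]
Scale $k$ is used $T/2^{k+1}$ times, with two calls each time. This gives the cost.

Let $e^t=v^t-\nabla F(x^t)$. Then $e^t-e^{t-2^k}=\sum_j(w_j-\mu_j)d_j$, where $d$ is the tuple of differences between $x^t$ and $x^{t-2^k}$. These points are within distance $r_k$, so $G(d)\in\K(r_k)$. Also $w$ is independent of $d$. By \eqref{err}, the increment has $L^2$ norm at most $2\eta_k$. Unrolling removes the binary digits of $t$ one by one, so each scale occurs at most once. Thus $(\E\|e^t\|^2)^{1/2}\le\epsilon/8$.

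Define $x^T$ by one more step. Smoothness of $F$ gives
\[
F(x^{t+1})\le F(x^t)-r_0\|v^t\|+r_0\|e^t\|+Lr_0^2/2 .
\]
Sum over $t$, and use $\Delta/(r_0T)\le\epsilon/8$ and $Lr_0/2=\epsilon/8$. We get
\[
\|v^{\hat t}\|\le\frac2T\sum_{t<T}\|v^t\|\le\frac\epsilon2+\frac2T\sum_{t<T}\|e^t\| .
\]
So $v^{\hat t}$ has $L^2$ norm at most $3\epsilon/4$. Moreover $\E\|e^{\hat t}\|^2\le\frac2T\sum_t\E\|e^t\|^2\le\epsilon^2/32$. Since $3/4+32^{-1/2}<1$, the output is $\epsilon$-accurate.
\end{proof}

\section{Proofs of Lemmas~\ref{chain} and \ref{init}}\label{app:low}
\subsection{Step 1: hidden directions}
Let $x=(x_1,\dots,x_K)$ with blocks in $\R^{p_0}$, where $p_0$ is chosen later. Independently for each stage $t$, draw $z_t\sim\mathcal N(0,I/p_0)$. Independently of these, draw centered Gaussian vectors $(g_{t,j})_{j\le N}$ with joint covariance $\Sigma\otimes I/p_0$. Put $\bar g_t=\sum_j\mu_jg_{t,j}$ and
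\[
\xi_{t,j}:=\frac{10}\eta(g_{t,j}-h_j\bar g_t),\qquad \zeta_{t,j}:=h_jz_t+\xi_{t,j}.
\]
Then $\sum_j\mu_j\xi_{t,j}=0$. Let $\Xi:=\E\,G(\xi_t)$. Call a realization \emph{regular} if $\|z_t\|^2\in[0.99,1.01]$ and $G(\xi_t)\preceq2\Xi$ for all $t$. By the law of large numbers, applied on the range of $\Xi$, this has probability tending to one as $p_0\to\infty$.

Suppose $S$ is not sufficient, and drop the index $t$. The vector $g^\perp=\bar g-\E[\bar g\mid g_S]$ is independent of $g_S$ and has covariance $V_\Sigma(S)I/p_0$. The vectors $\zeta_S$ are functions of $g_S$ and $z-10g^\perp/\eta$. Let $\hat z$ be the conditional mean of $z$ given these two, and let $z^\perp=z-\hat z$. Both are isotropic Gaussian vectors, and
\begin{equation}\label{hide}
z^\perp\text{ is independent of }(\zeta_S,\hat z),\qquad \E\|\hat z\|^2=\frac1{1+100V_\Sigma(S)/\eta^2}\le\frac1{101}.
\end{equation}

\subsection{Step 2: the chain}
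Let $\rho(y)=y/\sqrt{1+\|y\|^2}$. Its first two derivatives are bounded independently of the dimension. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Since $\psi\ge0$ and $\psi''$ is bounded, $\psi'^2\le C\psi$. Define
\[
s_t=\langle z_t,\rho(x_t)\rangle,\qquad\psi_1=1,\qquad\psi_t=\psi(s_{t-1})\ \ (t\ge2),\qquad\gamma_t=\psi_t\prod_{u>t}(1-\psi_u).
\]
For vectors $b=(b_1,\dots,b_K)$, let
\[
H(x)=\tfrac12\|x\|^2-\sum_{t=1}^K\psi_t(2+s_t),\qquad\Phi_b(x)=\sum_{t=1}^K\gamma_t\langle b_t,\rho(x_t)\rangle .
\]

\begin{lemma}\label{geom}
For a regular realization:

(i) $H(0)-\inf H\le4K$ and $\|\nabla^2H\|\le C$;

(ii) $\|\nabla H(x)\|\ge1/5$ whenever $s_K<1/4$;

(iii) $\|\nabla\Phi_b(x)-\nabla\Phi_b(y)\|\le C\min\{1,\|x-y\|\}\max_t\|b_t\|$.
\end{lemma}

\begin{proof}
(i) Each term $\psi_t(2+s_t)$ lies in $[0,4]$, has a bounded Hessian, and involves only two adjacent blocks.

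(ii) Let $t$ be the first index with $s_t<1/4$, so that $\psi_t=1$. Write $y=x_t$, $z=z_t$, $s=s_t$ and $u=\sqrt{1+\|y\|^2}$. Block $t$ of the gradient is
\[
\nabla_tH=y-\frac\beta u\big(I-\rho(y)\rho(y)^\top\big)z,\qquad\beta=1+\psi'(s)(2+s_{t+1})\ge1,
\]
with $\beta=1$ if $t=K$. If $\beta\ge u^2/2$, then
\[
\langle\nabla_tH,z\rangle=us-\frac\beta u(\|z\|^2-s^2)\le u\Big(s+\frac{s^2}2-\frac{\|z\|^2}2\Big)\le-0.21 .
\]
The last step checks the convex function of $s$ at the endpoints $-\|z\|$ and $1/4$. If $\beta<u^2/2$, then $\|y\|>1$ and $\langle\nabla_tH,y\rangle=\|y\|^2-\beta s/u^2\ge\|y\|^2-1/8$. In both cases $\|\nabla_tH\|\ge1/5$.

(iii) Assume $\max_t\|b_t\|=1$. Let dots denote derivatives along a unit vector $(v_1,\dots,v_K)$. Each $\langle b_t,\rho(x_t)\rangle$ is bounded together with its first two derivatives, and $\sum_t\gamma_t=1$. It therefore suffices to bound $\|\dot\gamma\|_1$ and $\|\ddot\gamma\|_1$.

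The vector $\gamma$ is the law of the last success in independent trials with success probabilities $\psi_t$. For $2\le u<u'$, put
\[
P_u=\prod_{k>u}(1-\psi_k),\qquad P_{uu'}=\prod_{k>u,\ k\ne u'}(1-\psi_k).
\]
The derivative $\partial\gamma/\partial\psi_u$ is $P_u$ times a difference of two probability vectors that depend only on earlier trials. So it has $\ell_1$ norm at most $2P_u$. Mixed second derivatives have $\ell_1$ norm at most $2P_{uu'}$, and pure second derivatives vanish.

Considering the last success and the last two successes gives
\[
\sum_u\psi_uP_u\le1,\qquad\sum_{u<u'}\psi_u\psi_{u'}P_{uu'}\le1 .
\]
Finally, $|\dot\psi_u|\le C\sqrt{\psi_u}\,\|v_{u-1}\|$ and $|\ddot\psi_u|\le C\|v_{u-1}\|^2$. By the Cauchy--Schwarz inequality, each of
\[
\sum_uP_u|\dot\psi_u|,\qquad\sum_uP_u|\ddot\psi_u|,\qquad\sum_{u<u'}P_{uu'}|\dot\psi_u||\dot\psi_{u'}|
\]
is at most $C$. Hence the gradient and the Hessian of $\Phi_b$ are bounded by $C$.
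\end{proof}

\subsection{Step 3: admissibility}
Let $\kappa\le1/16$ be a small universal constant and $C_0=10/\kappa$. With $\xi_j=(\xi_{t,j})_{t\le K}$, define
\[
f_j(x)=\kappa\eta r\big[h_jH(x/r)-\Phi_{\xi_j}(x/r)\big].
\]
Since $\Phi_b$ is linear in $b$, we have $F(x)=\kappa\eta rH(x/r)$. For a regular realization, the gap of $F$ is at most $4K\kappa\eta r\le\Delta$. Also $\|\nabla F(x)\|\ge\kappa\eta/5=2\epsilon$ whenever $s_K(x/r)<1/4$.

Fix a pair $(Q,\omega)$ from the list and write $Q=\sum_kq_kq_k^\top$. Then
\[
\|d\|_Q:=\langle Q,G(d)\rangle^{1/2}=\Big(\sum_k\Big\|\sum_jq_{kj}d_j\Big\|^2\Big)^{1/2}
\]
is a seminorm. Let $\delta=\|x-y\|$. By Lemma~\ref{geom}(i), $\eta/r\le L$ and Assumption~\ref{L}, the $H$ terms contribute at most
\[
C\kappa L\delta\sqrt{h^\top Qh}\le C\kappa\,\omega(\delta)
\]
to $\|d\|_Q$. Next apply Lemma~\ref{geom}(iii) to $b_t=\sum_jq_{kj}\xi_{t,j}$, for which $\|b_t\|^2\le2q_k^\top\Xi q_k$. The $\Phi$ terms contribute at most $C\kappa\eta\min\{1,\delta/r\}\langle Q,\Xi\rangle^{1/2}$. By the triangle inequality and Assumption~\ref{L},
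\[
\langle Q,\Xi\rangle^{1/2}\le\frac{10}\eta\Big(\langle Q,\Sigma\rangle^{1/2}+\sqrt{h^\top Qh}\,\sqrt{\mu^\top\Sigma\mu}\Big)\le\frac{20\,\omega(r)}\eta .
\]
Assumption~\ref{list} gives $\min\{1,\delta/r\}\,\omega(r)\le\omega(\delta)$. Thus $\|d\|_Q\le C\kappa\,\omega(\delta)$. For small $\kappa$, every regular realization is admissible.

\subsection{Step 4: progress is bounded by the level}
Fix a pattern. The levels are then deterministic, and each point is a fixed function of the seed and the preceding answers. Below, $s_t$ and $\psi_t$ are evaluated at the point divided by $r$, whose blocks we denote by $x_t$.

Define a \emph{truncated run}. A query of level $l<K$ is answered with $\psi_t$ replaced by zero for all $t\ge l+2$, and other queries are answered truthfully. The bracket in the definition of $f_j$ then equals
\[
\big(\text{terms involving only stages }1,\dots,l\big)-\psi_{l+1}\big(2h_j+\langle\zeta_{l+1,j},\rho(x_{l+1})\rangle\big).
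\]
Here $\psi_{l+1}$ involves only stage $l$.

Let $e$ be a query or the output, of level $l<K$. Its predecessors have level at most $l$. In the truncated run, its point is therefore a function of the seed, stages $1,\dots,l$, and $\zeta_{l+1,S}$, where $S=S_{l+1}(e)$ is not sufficient. By \eqref{hide} and Chebyshev's inequality,
\[
s_{l+1}\le\|\hat z\|+\langle z^\perp,\rho(x_{l+1})\rangle\le0.11+0.01<1/8
\]
except with probability $C/p_0$. For $t>l+1$, the vector $z_t$ is independent of the point, and the same bound holds for $s_t$.

If all these inequalities hold, the omitted gates vanish near every query point. By induction along $\prec$, the truncated run then equals the true run. In particular, an output of level less than $K$ has $s_K<1/8$.

Choose $M$ so that, on every admissible instance, the algorithm has more than $M$ events with probability at most $1/8$. The number of patterns with at most $M$ events is finite and does not depend on $p_0$. Take $p_0$ so large that regularity has probability at least $1/2$ and the inequalities hold for all these patterns with probability at least $15/16$. Then there is a regular realization for which they fail with probability at most $1/8$ over the seed.

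On this instance, $\|\nabla F(\hat x)\|\ge2\epsilon$ has probability at most $1/4$ by Markov's inequality. So the output has level less than $K$ with probability at most $1/8+1/8+1/4$. This proves Lemma~\ref{chain}. \qed

\subsection{Proof of Lemma~\ref{init}}
Use one stage of Step 1 with $\Sigma=4N^2\eta^2I$, so that only $[N]$ is sufficient. Let
\[
f_j(x)=\tfrac L2h_j\|x\|^2-\sqrt{L\Delta}\,\langle\zeta_j,x\rangle .
\]
By Assumption~\ref{L}, this instance is admissible whenever $\|z\|^2\le2$. Also $\nabla F(x)=Lx-\sqrt{L\Delta}\,z$.

Fix a pattern that omits a component. By \eqref{hide}, $z^\perp$ is independent of $L\hat x-\sqrt{L\Delta}\,\hat z$. The part of $z^\perp$ orthogonal to that vector has norm at least $1/2$, except with probability $C/p_0$. In that case $\|\nabla F(\hat x)\|\ge\sqrt{L\Delta}/2\ge2\epsilon$. The union bound and Markov's inequality of Step 4 complete the proof. \qed

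\section{Proofs of Lemmas~\ref{window} and \ref{far}}\label{app:net}
\begin{proof}[Proof of Lemma~\ref{window}]
The completion time of an event is the largest duration of a causal path ending at it. Number the events by completion time, breaking ties consistently with $\prec$. Charge the price of a message to its receive event. For $t\le K-1$, let $q_t$ be the first query in the core of level at least $t$. It exists because $S_K$ of the output meets the core. Let $\vartheta_t$ be its completion time.

Fix $t$ with $t+W\le K-1$. For an event $e$, let $Z(e)$ be the set of core nodes having a query of level at least $t$ that strictly precedes $e$. This set grows along $\prec$. It is nonempty if $e$ has level at least $t+1$.

Let $P_t$ consist of the events $e\preceq q_{t+W}$ with $Z(e)\ne\emptyset$, together with the messages between them. Causal paths between events of $P_t$ stay in $P_t$. Its events are numbered after $q_t$ and no later than $q_{t+W}$. Any path in $P_t$ follows a core query that completes no earlier than $\vartheta_t$, and it extends to $q_{t+W}$. So the time of $P_t$ is at most $\vartheta_{t+W}-\vartheta_t$. The costs of $P_0,P_W,P_{2W},\dots$ therefore add up to at most the cost of the pattern. It remains to prove
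\begin{equation}\label{goal}
b\le\operatorname{cost}(P_t)+(W+1)R .
\end{equation}

For $1\le u\le W$, let $n_u$ be the least value of $|Z(e)|$ over events $e\preceq q_{t+W}$ of level at least $t+u$. Then $1\le n_1\le\dots\le n_W\le n<2^{W-1}$. Hence $n_{u+1}\le2n_u$ for some $u$. Let $e^*$ attain $n_{u+1}$.

The set $S=S_{t+u+1}(e^*)$ is sufficient. Every query $e$ that contributes to it lies in $P_t$ and satisfies
\[
Z(e)\subseteq Z(e^*),\qquad|Z(e)|\ge|Z(e^*)|/2 .
\]
Keep the earliest such query at each node, which leaves at most $n$ sets $Z(e)$. For any subfamily of these sets, some node of $Z(e^*)$ lies in at least half of them. A greedy choice thus gives at most $W$ core nodes that meet all the sets.

Send from the root to each of these nodes along a shortest path. Then perform $P_t$, and then return from the node of $q_{t+W}$ to the root. This is a round trip to $S$ of cost at most $\operatorname{cost}(P_t)+(W+1)R$. Since $c(S)\ge b$, we obtain \eqref{goal}.
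\end{proof}

\begin{proof}[Proof of Lemma~\ref{far}]
Let $J=\lceil\log_{1.1}n\rceil+1$ and $\delta=R/(J+1)$. Start with the set $X$ of all nodes and repeat the following step until $X$ is empty.

Pick $i\in X$. As $J\delta<R$, its out-ball or its in-ball of radius $J\delta$ has at most $2n/3$ nodes. Let $B_k$ be the intersection of $X$ with the ball of that type and radius $k\delta$. Some $k<J$ satisfies $|B_{k+1}|\le1.1|B_k|$. Declare $B_k$ a cluster of that type and remove $B_{k+1}$ from $X$.

By the triangle inequality, the distance from an out-cluster to the nodes remaining after its creation exceeds $\delta$. So does the distance from the remaining nodes to an in-cluster. List the out-clusters in order of creation, followed by the in-clusters in reverse order. The distance from any cluster to any later one in this list then exceeds $\delta$.

The clusters contain at least $10n/11$ nodes in total, and each has at most $2n/3$. Let $U$ be the shortest prefix with at least $n/10$ nodes, and let $U'$ be the union of the other clusters. Then $|U'|\ge(10/11-1/10-2/3)n\ge n/10$.
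\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, Math. Program. 199 (2023).
\bibitem{Arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah, Faster rates of convergence to stationary points in differentially private optimization, ICML 2023.
\bibitem{Carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020).
\bibitem{Chen} H. Chen, K. Wei, L. Luo, Decentralized non-convex stochastic optimization with heterogeneous variance, arXiv:2602.11789.
\bibitem{SPIDER} C. Fang, C. J. Li, Z. Lin, T. Zhang, SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator, NeurIPS 2018.
\bibitem{JMS} A. Jadbabaie, A. Makur, D. Shah, Gradient-based empirical risk minimization using local polynomial regression, arXiv preprint, 2020.
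\bibitem{LR} T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J. ACM 46 (1999).
\bibitem{DESTRESS} B. Li, Z. Li, Y. Chi, DESTRESS: computation-optimal and communication-efficient decentralized nonconvex finite-sum optimization, arXiv:2110.01165.
\bibitem{Liang} L. Liang, X. Huang, R. Xin, K. Yuan, Understanding the influence of digraphs on decentralized optimization, arXiv:2312.04928.
\bibitem{LuDeSa} Y. Lu, C. De Sa, Optimal complexity in decentralized training, ICML 2021.
\bibitem{DEAREST} L. Luo, Y. Bai, L. Chen, Y. Liu, H. Ye, On the complexity of decentralized smooth nonconvex finite-sum optimization, arXiv:2210.13931.
\bibitem{SARAH} L. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v c, SARAH: a novel method for machine learning problems using stochastic recursive gradient, ICML 2017.
\bibitem{Novak} E. Novak, Deterministic and Stochastic Error Bounds in Numerical Analysis, Springer, 1988.
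\bibitem{PTJ} Y. Peng, Z. Tang, W. Jia, Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness, arXiv:2609.00045.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e, Optimal algorithms for smooth and strongly convex distributed optimization in networks, ICML 2017.
\bibitem{SILAGE} I. Sokolov, L. Condat, P. Richt\'arik, SILAGE: memory-efficient, full-gradient-free nonconvex optimization for nested finite sums, arXiv:2606.15832.
\bibitem{DGET} H. Sun, S. Lu, M. Hong, Improving the sample and communication complexity for decentralized non-convex optimization, arXiv:1910.05857.
\bibitem{Tyurin} A. Tyurin, Optimality in decentralized optimization under bandwidth constraints, arXiv:2603.20735.
\bibitem{TR} A. Tyurin, P. Richt\'arik, On the optimal time complexities in decentralized stochastic asynchronous optimization, NeurIPS 2024.
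\bibitem{TSBR} A. Tyurin, L. Sun, K. Burlachenko, P. Richt\'arik, Sharper rates and flexible framework for nonconvex SGD with client and data sampling, TMLR, 2023.
\bibitem{XKK} R. Xin, U. A. Khan, S. Kar, Fast decentralized non-convex finite-sum optimization with recursive variance reduction, arXiv:2008.07428.
\bibitem{SNVRG} D. Zhou, P. Xu, Q. Gu, Stochastic nested variance reduction for nonconvex optimization, NeurIPS 2018.
\end{thebibliography}
\end{document}
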